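\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}_\gamma}
\newcommand{\err}{\mathrm{err}}

\title[Robust classification beyond the kernel barrier]{Robust large-margin classification beyond the kernel barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many outliers an efficient large-margin classifier can tolerate when nothing is assumed about the distribution of the data. The error of the support vector machine with the hinge loss is within a factor $O(1/\gamma)$ of the best error of a hyperplane at margin $\gamma$. Known polynomial-time algorithms improve this factor only by powers of $\log(1/\gamma)$, and Daniely, Linial and Shalev-Shwartz proved that no efficient choice of kernel and convex loss does better. We give a polynomial-time algorithm with factor $O\big(\gamma^{-1}2^{-(\log(1/\gamma))^{1/4}}\big)$. Kernel methods are therefore not optimal for this problem, even up to polylogarithmic factors. The classifier is a sum of linear functions, each restricted to a region built from the data.

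\noindent\textbf{Keywords}. Support vector machine, robustness, 0-1 loss, agnostic learning, kernel methods, boosting.
\end{abstract}
\maketitle

\section{Introduction}

Let $(x,y)$ be drawn from an unknown distribution $\mathcal D$, where $x$ lies in the unit ball of $\R^p$ and $y\in\{-1,1\}$. The 0-1 loss version of the support vector machine (SVM) \cite{CV} seeks a hyperplane with the fewest violations of a margin $\gamma\in(0,1)$:
\begin{equation}\label{eq:opt}
\OPT:=\min_{\|w\|\le1}\;\Pr\big[y\,w^\top x<\gamma\big].
\end{equation}
Problem \eqref{eq:opt} is NP-hard, so one settles for approximations. Write $\err(H):=\Pr[yH(x)\le0]$. An algorithm has \emph{ratio} $\alpha$ if, given $\gamma$, $\varepsilon$ and independent samples from any $\mathcal D$, it returns with probability at least $0.9$ a function $H$ with
\[
\err(H)\le\alpha\cdot\OPT+\varepsilon .
\]
As with kernel SVMs, $H$ need not be linear. The ratio measures robustness: the algorithm remains accurate as long as the fraction of outliers is well below $1/\alpha$.

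The hinge loss has ratio $1+1/\gamma$, and many more robust substitutes have been proposed. A recent one is due to Cepeda, G\'omez and Han \cite{CGH}, who convexify the mixed-integer formulation of the 0-1 loss and report gains on data with outliers. Such work raises a basic question: how much more robust than the hinge loss can a polynomial-time method provably be? Until now the known gain was polylogarithmic in $1/\gamma$, and a matching lower bound holds for all kernel methods. In this paper we pass that barrier.

\begin{theorem}\label{thm:main}
There are absolute constants $k_0,C_0$ with the following property. For every integer $k$ such that
\begin{equation}\label{eq:range}
k\ge k_0\qquad\text{and}\qquad C_0k^3\le\log(1/\gamma),
\end{equation}
there is an algorithm with ratio $2^{-k}/\gamma$. It uses $2^{O(k^4)}\mathrm{poly}(1/\gamma,1/\varepsilon)$ samples, and both training and prediction take $2^{O(k^4)}\mathrm{poly}(p,1/\gamma,1/\varepsilon)$ arithmetic operations. In particular, the ratio
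\[
O\Big(\gamma^{-1}\,2^{-(\log(1/\gamma))^{1/4}}\Big)
\]
is achieved in polynomial time.
\end{theorem}

\subsection*{Convex surrogates, kernels and hardness}
Ben-David, Loker, Srebro and Sridharan \cite{BLSS} showed that minimizing a convex loss over linear functions gives ratio $\Omega(1/\gamma)$. The ratio $O\big(1/(\gamma\sqrt{\log(1/\gamma)})\big)$ was obtained in polynomial time by Long and Servedio \cite{LS} through boosting, and by Birnbaum and Shalev-Shwartz \cite{BS} through a kernel. Larger savings are possible \cite{SSS,BS,DKM}, but at a cost exponential in the factor saved.

Daniely, Linial and Shalev-Shwartz \cite{DLS} proved that this cost is unavoidable for kernel methods. Consider a learner that selects a kernel and a norm bound as functions of $\gamma$ and minimizes a convex surrogate loss. If it uses $n=\exp(o(\gamma^{-2/7}))$ samples, then its ratio is $\Omega\big(1/(\gamma\,\mathrm{poly}(\log n))\big)$. In the range \eqref{eq:range}, such a learner needs $\exp(2^{\Omega(k)})$ samples to save a factor $2^k$. The overhead in Theorem~\ref{thm:main} is $2^{O(k^4)}$.

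For general algorithms, Daniely \cite{Dan} rules out the ratio $2^{(\log(1/\gamma))^{1-\nu}}$ for every $\nu>0$, under an assumption on random XOR formulas. Hardness results for algorithms that must output a hyperplane are given in \cite{DKM}. Much more noise can be tolerated under assumptions on the distribution of $x$ \cite{KLS,Shen}. We make no such assumption.

\subsection*{Contributions and outline}
In \S\ref{sec:hinge} we show that the harmful outliers are covered by a few out of polynomially many computable sets. We do not know which sets these are, and there are too many combinations to try. In \S\ref{sec:weights}, the core of the paper, we construct one short list of tests whose linear combinations can suppress \emph{any} such union. In \S\ref{sec:boost} we turn this into the algorithm.

Several ingredients are borrowed. Boosting the mean vector against outliers is due to Servedio \cite{Ser}, and our potential is of the MadaBoost type \cite{DW}. Second moments are used to control outliers in \cite{KLS}, and random landmarks serve as features in \cite{BB}. The geometric series in \S\ref{sec:weights} follows an idea of Rubio de Francia \cite{RdF}, and the slowly decaying weights are inspired by low-diameter graph decompositions \cite{LiSa,MPX}. The proofs below rely on no result from these papers.

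\subsection*{Notation}
We write $[N]:=\{1,\dots,N\}$ and $(u)_+:=\max\{u,0\}$, and $\log$ is in base two. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Constants in $O(\cdot)$ are absolute. Condition \eqref{eq:range} is assumed throughout, with $k_0$ and $C_0$ chosen last and sufficiently large. We set
\[
\eta:=2^k\gamma,\qquad \tau:=2^{-34k}.
\]

\section{The hinge loss and distant outliers}\label{sec:hinge}

\subsection*{Quality of convex relaxations}
If $\|w\|\le1$, then
\[
\one[yw^\top x\le0]\le(1-yw^\top x/\gamma)_+\le(1+1/\gamma)\one[yw^\top x<\gamma],
\]
which gives the ratio of the hinge loss. Strengthening the relaxation does not by itself improve the ratio. Let $y_1x_1,\dots,y_nx_n$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^{n-1}$. The vector $w=-y_1x_1$ has margin $\gamma=1/(n-1)$ on all points but one. Both the hinge formulation and the semidefinite program of \cite{CGH} are convex and invariant under the symmetries of the simplex. By averaging, each has an optimal solution with $w=0$.

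\subsection*{Connections to weak learning}
Fix $w$ with $\|w\|\le1$, and put $f(x):=w^\top x\in[-1,1]$. Call $(x,y)$ an \emph{outlier} if $yf(x)<\gamma$. Until \S\ref{sec:boost} we assume
\begin{equation}\label{eq:noise}
\Pr[yf(x)<\gamma]\le\eta,
\end{equation}
and look for a bounded function that correlates noticeably with $y$. Boosting will do the rest.

If $\E|f|>3\eta$, then $\E[yf]\ge\E|f|-2\eta>\eta$, so the mean vector $\E[yx]$ provides such a function. Otherwise the outliers may cancel the contribution of the other points, which can be as small as $\gamma$. Outliers with $|f|\le\tau$ cancel at most $\eta\tau\ll\gamma$. It therefore suffices to find a nonnegative weight that equals one on most points, is tiny where $|f|>\tau$, and is not too large in between.

\subsection*{A combinatorial reformulation}
Let $\Sigma:=\E[xx^\top]$, and fix $\widehat\Sigma\succeq0$ with $\|\widehat\Sigma-\Sigma\|\le\eta$. The matrix $A:=(I+\widehat\Sigma/\eta)^{-1}$ satisfies $0\prec A\preceq I$ and $\Sigma\preceq\eta A^{-1}$. Draw $N:=\lceil\tau^{-4}/\eta\rceil$ independent copies $u_1,\dots,u_N$ of $x$, called \emph{anchors}, and define
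\begin{equation}\label{eq:tags}
T_0(x):=\Big\{c\in[N]:|u_c^\top Ax|\ge\frac{\tau^2}{10}\Big\},\quad
T(x):=\begin{cases}T_0(x)&\text{if }|T_0(x)|\le\tau^{-12},\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
We call the elements of $T(x)$ the \emph{tags} of $x$. The next lemma says that each tag is rare, and that a few tags cover almost all points far from the hyperplane.

\begin{lemma}\label{lem:tags}
For every choice of anchors and every $c\in[N]$,
\begin{equation}\label{eq:rowsum}
\sum_{c'\in[N]}\Pr_x\big[\{c,c'\}\subseteq T(x)\big]\le100\eta\tau^{-16}.
\end{equation}
If $\E|f|\le3\eta$, then with probability at least $1-17\tau$ over the anchors, the set $U:=\{c:|f(u_c)|>\tau\}$ satisfies
\begin{equation}\label{eq:cover}
|U|\le\tau^{-6}=2^{204k},\qquad \Pr_x\big[|f(x)|>\tau,\ T(x)\cap U=\emptyset\big]\le\tau\eta .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $u$ in the unit ball, $\E(u^\top Ax)^2=u^\top A\Sigma Au\le\eta$. Hence
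\begin{equation}\label{eq:rare}
\Pr_x\big[|u^\top Ax|\ge\tau^2/10\big]\le100\eta\tau^{-4}.
\end{equation}
The sum in \eqref{eq:rowsum} equals $\E\big[|T(x)|\,\one[c\in T(x)]\big]$, so \eqref{eq:rowsum} follows.

Suppose $\E|f|\le3\eta$. Then $w^\top\Sigma w\le3\eta$, and so $w^\top A^{-1}w\le5$. The set $S:=\{x:\|x\|\le1,\ |f(x)|>\tau\}$ has probability at most $3\eta/\tau$. Suppose that $x_1,\dots,x_q\in S$ satisfy $|x_i^\top Ax_j|<\tau^2/10$ for all $i\ne j$. With $v:=\sum_i\mathrm{sign}(f(x_i))x_i$, the Cauchy--Schwarz inequality gives
\[
q^2\tau^2\le(w^\top v)^2\le5\,v^\top Av\le5q+q^2\tau^2/2 .
\]
Thus $q\le10\tau^{-2}$.

Call one of the $N+1$ points $x,u_1,\dots,u_N$ isolated if it lies in $S$ and its $A$-inner product with each of the other points in $S$ is less than $\tau^2/10$ in absolute value. At most $10\tau^{-2}$ points are isolated. By exchangeability, over both $x$ and the anchors,
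\[
\Pr[x\in S,\ T_0(x)\cap U=\emptyset]\le10\tau^{-2}/(N+1)\le10\tau^2\eta .
\]
For fixed $x$, \eqref{eq:rare} and $N\eta\le2\tau^{-4}$ give $\E|T_0(x)|\le200\tau^{-8}$. Therefore
\[
\Pr[x\in S,\ T(x)\ne T_0(x)]\le(3\eta/\tau)\cdot200\tau^4\le\tau^2\eta .
\]
So the probability in \eqref{eq:cover} has mean at most $11\tau^2\eta$ over the anchors. Also $\E|U|\le6\tau^{-5}$. Two applications of Markov's inequality give the claim.
\end{proof}

\section{Weight functions via expansion of a reciprocal}\label{sec:weights}

The natural weight is $\one[T(x)\cap U=\emptyset]$. However, $U$ is unknown, and there are $\binom{N}{|U|}$ candidates. The function $1-|T(x)\cap U|$ lies in a known space of dimension at most $N+1$, but it overshoots when several tags of $U$ occur together. We instead enlarge $U$ along frequent co-occurrences, and divide by the number of times that a point is covered. The difficulty is to carry out this division within a small space of functions that does not depend on $U$.

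Call an $N\times N$ matrix $P$ \emph{admissible} if it is symmetric, has positive entries, and has row sums at most $1/2$. We consider random sets $T\subseteq[N]$ such that, for some $\sigma>0$,
\begin{equation}\label{eq:dominate}
\Pr\big[\{c,c'\}\subseteq T\big]\le\sigma P_{cc'}\qquad\text{for all }c,c'\in[N],\text{ including }c=c'.
\end{equation}

\subsection{Derivation of the weight function}
The goal of this subsection is the following purely combinatorial statement.

\begin{theorem}\label{thm:weight}
Given $k\ge k_0$ and an admissible $P$, one can list in time $2^{O(k^4)}\mathrm{poly}(N)$ a family $\mathcal H$ of functions $h:2^{[N]}\to\{0,1\}$ with the following properties. The family contains the constant $1$, and each member can be evaluated in time $\mathrm{poly}(N,k)$. For every $U\subseteq[N]$ with $|U|\le2^{204k}$ there are a function
\[
B=\sum_{h\in\mathcal H}b_hh\qquad\text{with}\qquad\sum_h|b_h|\le2^{O(k^4)}
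\]
and a class of subsets of $[N]$, called regular, such that:
\begin{enumerate}[label=(\roman*)]
\item $|B(T)|\le2^{-k}$ if $T$ is regular and meets $U$;
\item $|B(T)|\le2^{16k}$ if $T$ is regular, and $|B(T)|\le2^{222k}$ for every $T$;
\item if the random set $T$ satisfies \eqref{eq:dominate}, then
\[
\Pr[T\text{ is not regular}]\le\sigma2^{-k^2},\qquad\Pr[B(T)\ne1]\le\sigma2^{O(k^3)}.
\]
\end{enumerate}
\end{theorem}

If $U=\emptyset$, take $B=1$ and let every set be regular. From now on $U\ne\emptyset$. Set
\[
m:=10k,\qquad R:=30k\cdot2^{206},\qquad L:=R+2m+4,\qquad Q:=2^{5000k^2}.
\]
Note that $m,R,L=O(k)$. For $V\subseteq[N]$ write $P(c,V):=\sum_{c'\in V}P_{cc'}$.

\subsubsection*{Balls and their descendants}
The matrix $G:=(I-P)^{-1}=\sum_{j\ge0}P^j$ is symmetric, has positive entries and row sums at most $2$, and satisfies $G=I+GP$. Let $d(s,c)$ be the least integer $r\ge0$ such that $G_{sc}\ge Q^{-r}$. Then $d$ is symmetric and $d(s,s)=0$. Define the \emph{ball} $F(s,r):=\{c:d(s,c)\le r\}$. The row sums and the entrywise inequality $G\ge GP$ give
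\begin{equation}\label{eq:ball}
|F(s,r)|\le Q^{r+1},\qquad G_{sc}\ge Q^{-r}P\big(c,F(s,r)\big).
\end{equation}
In particular, for integers $j\ge0$,
\begin{equation}\label{eq:close}
P\big(c,F(s,r)\big)\ge Q^{-j}\quad\Longrightarrow\quad d(s,c)\le r+j .
\end{equation}

A \emph{step} is a triple of integers $z=(s,r,\ell)$ with $s\in[N]$, $0\le r<R$ and $1\le\ell\le L$. For $W\subseteq[N]$ define
\begin{align*}
W_z^{\rm far}&:=\{c\in W:d(s,c)\ge r+\ell\},\\
W_z&:=\{t\in F(s,r+1):P(t,W_z^{\rm far})\ge1/Q\}.
\end{align*}
Informally, if $T$ meets both $W_z^{\rm far}$ and $F(s,r)$, then $W_z$ contains the tags that could explain this coincidence. The less likely the coincidence, the fewer such tags there are.

\begin{lemma}\label{lem:shrink}
For every $W$ and every step $z=(s,r,\ell)$ we have $|W_z|\le Q^{3-\ell}|W|$.
\end{lemma}

\begin{proof}
If $c\in W_z^{\rm far}$, then $G_{sc}<Q^{1-r-\ell}$, so $P(c,F(s,r+1))\le Q^{2-\ell}$ by \eqref{eq:ball}. Since $P$ is symmetric,
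\[
|W_z|\le Q\sum_{t\in F(s,r+1)}P(t,W_z^{\rm far})=Q\sum_{c\in W_z^{\rm far}}P\big(c,F(s,r+1)\big)\le Q^{3-\ell}|W|.\qedhere
\]
\end{proof}

A \emph{root} is a ball $F(s,r)$ with $s\in U$ and $0\le r<R$. A \emph{$U$-step} is a step whose first entry lies in $U$. A \emph{descendant of depth $j$} of a root is a set obtained from it by $j$ operations $W\mapsto W_z$ with $U$-steps $z$. We only use depths $0\le j\le m$. By \eqref{eq:ball} and Lemma~\ref{lem:shrink}, a descendant $W$ of depth $j$ of $F(s,r)$ satisfies
\begin{equation}\label{eq:size}
|W|\le Q^{r+1+2j}\le Q^{R+2m}.
\end{equation}
For such a set, Lemma~\ref{lem:shrink} shows that $W_z=\emptyset$ whenever the last entry of $z$ is $L$.

\subsubsection*{Regular sets}
Let $\mathcal A$ consist of the singletons $\{t\}$ with $t\in U$, all descendants of roots, and all sets $W_z^{\rm far}$ where $W$ is a descendant of depth less than $m$ and $z$ is a $U$-step. There are at most $|U|RL\le2^{205k}$ roots and at most that many $U$-steps. Hence $|\mathcal A|\le2^{2100k^2}$.

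Call $T$ \emph{regular} if, for all $W,V\in\mathcal A$,
\begin{equation}\label{eq:regular}
c\in T\cap W\ \text{ and }\ T\cap V\ne\emptyset\quad\Longrightarrow\quad P(c,V)\ge\frac1{Q|W|}.
\end{equation}
Under \eqref{eq:dominate} we have $\Pr[c\in T,\ T\cap V\ne\emptyset]\le\sigma P(c,V)$. Summing over those $c\in W$ with $P(c,V)<1/(Q|W|)$, we see that a fixed pair $(W,V)$ violates \eqref{eq:regular} with probability at most $\sigma/Q$. Therefore
\begin{equation}\label{eq:irregular}
\Pr[T\text{ is not regular}]\le\sigma|\mathcal A|^2/Q\le\sigma2^{-k^2}.
\end{equation}

\subsubsection*{An ideal weight}
Define
\[
\phi(r):=\Big(1+\frac{\min\{r,R\}}{30k}\Big)^{-k},\qquad\lambda_r:=\phi(r)-\phi(r+1),\qquad\theta_i:=\frac{k}{30k+i}.
\]
For $r\ge i\ge0$ and $\ell\ge0$, the definition gives $\phi(r+\ell)\ge e^{-\theta_i\ell}\phi(r)$. It follows that
\begin{equation}\label{eq:slope}
0\le\lambda_r\le\theta_i\phi(r)\le\theta_ie^{\theta_i\ell}\phi(r+\ell).
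\end{equation}
The definition also gives
\begin{equation}\label{eq:doubling}
\phi(2r+30k)\ge2^{-k}\phi(r),\qquad 2^{-207k}\le\phi(R)\le2^{-206k}.
\end{equation}
Put $a:=|U|\phi(R)$, so that $2^{-207k}\le a\le2^{-2k}$. Let $d(s,T):=\min_{c\in T}d(s,c)$, with $d(s,\emptyset)=\infty$. For $0\le i\le R$ define the \emph{multiplicity}
\begin{equation}\label{eq:M}
M_i(T):=\sum_{s\in U}\phi\big(\max\{i,d(s,T)\}\big)=a+\sum_{s\in U}\sum_{r=i}^{R-1}\lambda_r\one[d(s,T)\le r].
\end{equation}
We abbreviate $M_i(\{c\})$ to $M_i(c)$. Since $M_R=a$, telescoping the differences $1/M_{r+1}-1/M_r$ yields
\begin{equation}\label{eq:ideal}
\frac a{M_0(T)}=1-a\sum_{s\in U}\sum_{r=0}^{R-1}\frac{\lambda_r\one[d(s,T)\le r]}{M_r(T)M_{r+1}(T)}.
\end{equation}
The function $a/M_0(T)$ is our ideal weight. It equals $1$ if $T$ meets no root. It is at most $a$ if $T$ meets $U$, because then $M_0(T)\ge\phi(0)=1$. It remains to approximate the reciprocals in \eqref{eq:ideal}.

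\subsubsection*{Expanding the reciprocal}
For $c\in T$, let $Z_i(c,T)$ be the set of $U$-steps $z=(s,r,\ell)$ with
\[
r\ge i,\qquad d(s,T)\le r<d(s,c),\qquad\ell=\min\{d(s,c)-r,\,L\}.
\]
Write $\lambda_z:=\lambda_r$. By \eqref{eq:M}, $M_i(T)-M_i(c)=\sum_{z\in Z_i(c,T)}\lambda_z$. Equivalently,
\begin{equation}\label{eq:resolvent}
\frac1{M_i(T)}=\frac1{M_i(c)}\Big(1-\sum_{z\in Z_i(c,T)}\frac{\lambda_z}{M_i(T)}\Big).
\end{equation}
Iterating \eqref{eq:resolvent} with a fixed $c$ diverges when $M_i(T)>2M_i(c)$. We therefore choose a new tag for each term, taken from $W_z$. Set $J_{i,j}(W,T):=0$ if $j=0$ or $T\cap W=\emptyset$. Otherwise let $c:=\min(T\cap W)$ and
\begin{equation}\label{eq:J}
J_{i,j}(W,T):=\frac1{M_i(c)}\Big(1-\sum_{z\in Z_i(c,T)}\lambda_zJ_{i,j-1}(W_z,T)\Big).
\end{equation}

\begin{lemma}\label{lem:inverse}
Let $F=F(s,r)$ be a root, let $i\in\{r,r+1\}$, and let $T\subseteq[N]$.
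\begin{enumerate}[label=(\alph*)]
\item Suppose that $M_i(c)\ge\mu>0$ for every $c\in T$ that lies in a descendant of $F$ of depth less than $m$. Then $|J_{i,m}(F,T)|\le2e^{5k}/\mu$.
\item If $T$ is regular and meets both $F$ and $U$, then
\[
|J_{i,m}(F,T)-1/M_i(T)|\le2^{-2k}/M_i(T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta:=\theta_i\le1/30$ and $\Psi(W):=|W|^{5\theta/\ln Q}$. Then $\Psi(\emptyset)=0$, and $\Psi(W)\ge1$ for $W\ne\emptyset$. By \eqref{eq:ball}, $\Psi(F)\le e^{5\theta(r+1)}\le e^{5k}$. We claim that for every descendant $W$ and every $c\in T$,
\begin{equation}\label{eq:contract}
\frac1{M_i(c)}\sum_{z\in Z_i(c,T)}\lambda_z\Psi(W_z)\le\frac12\Psi(W).
\end{equation}

Steps with last entry $L$ contribute nothing, since $W_z=\emptyset$. Fix $\ell<L$. The steps $(s',r',\ell)\in Z_i(c,T)$ satisfy $d(s',c)=r'+\ell>i$, so their first entries are distinct. Each such $s'$ contributes $\phi(r'+\ell)$ to the first expression for $M_i(c)$ in \eqref{eq:M}. By \eqref{eq:slope}, the sum of $\lambda_z$ over these steps is at most $\theta e^{\theta\ell}M_i(c)$. By Lemma~\ref{lem:shrink}, each of them has $\Psi(W_z)\le e^{5\theta(3-\ell)}\Psi(W)$. So the left side of \eqref{eq:contract} is at most
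\[
\Psi(W)\,\theta e^{15\theta}\sum_{\ell\ge1}e^{-4\theta\ell}\le\frac{e^{15\theta}}4\Psi(W)\le\frac12\Psi(W),
\]
as claimed. Both parts now follow by induction on $j=0,\dots,m$, applied to all descendants $W$ of $F$ of depth $m-j$.

\smallskip
\noindent$\bullet$ \emph{Part (a).} We show that $|J_{i,j}(W,T)|\le2\Psi(W)/\mu$. This is clear if $j=0$ or $T\cap W=\emptyset$. Otherwise \eqref{eq:J}, the induction hypothesis and \eqref{eq:contract} give
\[
|J_{i,j}(W,T)|\le1/\mu+\Psi(W)/\mu\le2\Psi(W)/\mu .
\]

\noindent$\bullet$ \emph{Part (b).} Fix $t\in T\cap U$. We show that, whenever $T\cap W\ne\emptyset$,
\[
|J_{i,j}(W,T)-1/M_i(T)|\le2^{-j}\Psi(W)/M_i(T).
\]
For $j=0$ this holds because $\Psi(W)\ge1$. Let $j\ge1$, let $c=\min(T\cap W)$, and let $z=(s',r',\ell)\in Z_i(c,T)$. Then $c\in W_z^{\rm far}$ and $d(s',T)\le r'$, so $T$ meets both $W_z^{\rm far}$ and $F(s',r')$. Applying \eqref{eq:regular} to the singleton $\{t\}$ and each of these two sets gives
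\[
P(t,W_z^{\rm far})\ge1/Q,\qquad P\big(t,F(s',r')\big)\ge1/Q .
\]
By \eqref{eq:close}, $t\in F(s',r'+1)$, and hence $t\in W_z$. Thus $T$ meets every set $W_z$ in \eqref{eq:J}, and the induction hypothesis applies to all of them. Subtracting \eqref{eq:resolvent} from \eqref{eq:J} and using \eqref{eq:contract} completes the induction. Finally, $2^{-m}\Psi(F)\le2^{-10k}e^{5k}\le2^{-2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Following \eqref{eq:ideal}, define
\begin{equation}\label{eq:B}
B(T):=1-a\sum_{s\in U}\sum_{r=0}^{R-1}\lambda_r\,J_{r,m}\big(F(s,r),T\big)\,J_{r+1,m}\big(F(s,r),T\big).
\end{equation}
The term indexed by $(s,r)$ vanishes unless $d(s,T)\le r$.

\smallskip
\noindent$\bullet$ \emph{Property (i).} By Lemma~\ref{lem:inverse}(b), each term of \eqref{eq:B} equals the corresponding term of \eqref{eq:ideal} up to relative error $3\cdot2^{-2k}$. The subtracted terms in \eqref{eq:ideal} are nonnegative and total at most $1$. Hence $|B(T)|\le a+3\cdot2^{-2k}\le2^{-k}$.

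\smallskip
\noindent$\bullet$ \emph{Property (ii).} Lemma~\ref{lem:inverse}(a) always applies with $\mu=a$. Since $\sum_r\lambda_r\le1$,
\[
|B(T)|\le1+4e^{10k}|U|/a=1+4e^{10k}/\phi(R)\le2^{222k}.
\]
Now let $T$ be regular. Fix $r<R$ such that $U_r:=\{s\in U:d(s,T)\le r\}$ is nonempty, and let $s\in U_r$. Suppose that $c\in T$ lies in a descendant $W$ of $F(s,r)$ of depth less than $m$. By \eqref{eq:size}, $Q|W|\le Q^{r+2m}$. For every $s'\in U_r$, \eqref{eq:regular} gives $P(c,F(s',r))\ge Q^{-r-2m}$, and then \eqref{eq:close} gives $d(s',c)\le2r+20k$. By \eqref{eq:doubling},
\[
M_r(c)\ge|U_r|\,2^{-k}\phi(r).
\]
Apply Lemma~\ref{lem:inverse}(a) with this value of $\mu$ for $i=r$, and with $\mu=a$ for $i=r+1$. The $|U_r|$ terms of radius $r$ in \eqref{eq:B} then have total absolute value at most
\[
a\,|U_r|\,\lambda_r\cdot\frac{2e^{5k}2^k}{|U_r|\phi(r)}\cdot\frac{2e^{5k}}a\le4\cdot2^ke^{10k}.
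\]
Since $2e^{10}<2^{15.5}$ and $R=O(k)$, we obtain $|B(T)|\le1+4R\,2^ke^{10k}\le2^{16k}$.

\smallskip
\noindent$\bullet$ \emph{Property (iii).} The first bound is \eqref{eq:irregular}. If $B(T)\ne1$, then $T$ meets $\bigcup_{s\in U}F(s,R-1)$. This set has at most $|U|Q^R=2^{O(k^3)}$ elements, and each lies in $T$ with probability at most $\sigma$.

\smallskip
\noindent$\bullet$ \emph{The family $\mathcal H$.} A \emph{path} is a sequence
\[
\pi=\big((s_0,r_0),\,c_0,\,z_1,\,c_1,\dots,z_j,\,c_j\big),\qquad0\le j<m,
\]
where $s_0\in[N]$, $0\le r_0<R$, and the $z_q=(s_q,r_q,\ell_q)$ are steps with $\ell_q<L$ and $d(s_q,c_{q-1})=r_q+\ell_q$. We also require $c_q\in W^{(q)}$, where $W^{(0)}:=F(s_0,r_0)$ and $W^{(q)}:=(W^{(q-1)})_{z_q}$. Define
\[
\chi_\pi(T):=\one\big[\,c_q=\min(T\cap W^{(q)})\text{ and }d(s_q,T)\le r_q\text{ for }q=0,\dots,j\,\big],
\]
which is $0$ if some $T\cap W^{(q)}$ is empty. These definitions do not involve $U$. Let $\mathcal H$ consist of the constant $1$ and all products $\chi_\pi\chi_{\pi'}$.

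By Lemma~\ref{lem:shrink}, each $c_q$ has at most $Q^{R+2m}$ choices. Since $s_q\in F(c_{q-1},R+L)$, each $z_q$ has at most $RQ^{R+L+1}$ choices. Both numbers are $2^{O(k^3)}$. So at most $2^{O(k^4)}$ paths start with any given $(s_0,r_0)$. After computing $G$, all paths can be enumerated, and their tests evaluated, in the stated time.

Unrolling \eqref{eq:J} gives
\[
J_{i,m}\big(F(s,r),T\big)=\sum_\pi(-1)^j\,\frac{\lambda_{r_1}\cdots\lambda_{r_j}}{M_i(c_0)\cdots M_i(c_j)}\,\chi_\pi(T).
\]
The sum is over the paths that start with $(s,r)$ and have $s_q\in U$ and $r_q\ge i$ for all $q\ge1$. The coefficients do not depend on $T$, and their absolute values are at most $a^{-m}=2^{O(k^2)}$. Substituting into \eqref{eq:B} gives $B=\sum_hb_hh$ with $\sum_h|b_h|\le2^{O(k^4)}$.
\end{proof}

\subsection{Interpretation as a choice of region}
The algorithm never computes $B$, which depends on the unknown $w$. The existence of $B$ shows that the mean vector is informative on one region from an explicit list. For $h,h'\in\mathcal H$ and the tags \eqref{eq:tags}, define
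\[
v_{h,h'}:=\E\big[\,y\,h(T(x))\,h'(T(x))\,x\,\big]\in\R^p .
\]

\begin{proposition}\label{prop:region}
Assume \eqref{eq:noise}, and assume that $\E|f|>3\eta$ or that \eqref{eq:cover} holds. Let $P$ be admissible, and suppose that $T(x)$ satisfies \eqref{eq:dominate} with $\sigma:=\eta\tau^{-17}=2^{579k}\gamma$. Then
\[
\max_{h,h'\in\mathcal H}\|v_{h,h'}\|\ge3\rho,\qquad\text{where }\rho:=\gamma\,2^{-C_1k^4}
\]
for an absolute constant $C_1\ge1$.
\end{proposition}

\begin{proof}
If $\E|f|>3\eta$, then $\|v_{1,1}\|\ge\E[yf]>\eta\ge3\rho$. Otherwise, apply Theorem~\ref{thm:weight} to the set $U$ in \eqref{eq:cover}, and write $B=B(T(x))$. On points that are not outliers, $yfB^2\ge\gamma\one[B=1]$. By \eqref{eq:range}, their contribution to $\E[yfB^2]$ is at least
\[
\gamma\big(1-\eta-\sigma2^{O(k^3)}\big)\ge3\gamma/4 .
\]
We split the outliers into four classes, and bound the contribution of each to $\E[|f|B^2]$.
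\begin{itemize}[leftmargin=*]
\item If $T(x)$ is not regular, it is at most $2^{444k}\sigma2^{-k^2}\le2^{-k}\gamma$.
\item If $T(x)$ is regular and meets $U$, it is at most $2^{-2k}\eta=2^{-k}\gamma$.
\item If $T(x)$ is regular and misses $U$, and $|f|\le\tau$, it is at most $2^{32k}\tau\eta=2^{-k}\gamma$.
\item If $T(x)$ is regular and misses $U$, and $|f|>\tau$, it is at most $2^{32k}\tau\eta=2^{-k}\gamma$ by \eqref{eq:cover}.
\end{itemize}
Consequently
\[
\frac\gamma2\le\E[yfB^2]=\sum_{h,h'}b_hb_{h'}\,w^\top v_{h,h'}\le2^{O(k^4)}\max_{h,h'}\|v_{h,h'}\|.\qedhere
\]
\end{proof}

\section{Implementation via boosting}\label{sec:boost}

Proposition~\ref{prop:region} leads to the following weak learner. Each stage uses fresh samples.
\begin{enumerate}
\item Compute the empirical second moment $\widehat\Sigma$, to accuracy $\eta$ in spectral norm.
\item Draw the anchors and define $T(x)$ by \eqref{eq:tags}.
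\item Compute the empirical frequencies $\widehat p_{cc'}$ of the events $\{c,c'\}\subseteq T(x)$, to accuracy $\eta/N$. Set $P_{cc'}:=(\widehat p_{cc'}+\eta/N)/\sigma$ with $\sigma=\eta\tau^{-17}$. If $P$ is not admissible, return $g=0$. Otherwise list $\mathcal H$.
\item Estimate every $v_{h,h'}$ to Euclidean accuracy $\rho$. Let $\widehat v$ be the longest estimate, attained at $(h,h')$. Return
\[
g(x):=h(T(x))\,h'(T(x))\,\widehat v^\top x/\|\widehat v\|,
\]
or $g=0$ if $\widehat v=0$.
\end{enumerate}

\begin{lemma}\label{lem:weak}
The weak learner can be run with $2^{O(k^4)}\mathrm{poly}(1/\gamma)$ samples and $2^{O(k^4)}\mathrm{poly}(p,1/\gamma)$ operations. It always returns $g$ with $|g|\le1$ on the unit ball. If \eqref{eq:noise} holds, then $\E[yg(x)]\ge\rho$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The average of $n$ independent copies of a random vector of norm at most $1$ has mean squared error at most $1/n$, in any dimension. This covers all estimates above, with the Frobenius norm in stage 1. By Markov's inequality and a union bound, the stated number of samples makes each of stages 1, 3 and 4 accurate with probability at least $0.9$. The operation count follows from Theorem~\ref{thm:weight}.

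Assume these stages are accurate. Then \eqref{eq:dominate} holds. By \eqref{eq:rowsum}, the row sums of $P$ are at most $(100\eta\tau^{-16}+2\eta)/\sigma\le1/2$, so $P$ is admissible. By Lemma~\ref{lem:tags}, the remaining hypothesis of Proposition~\ref{prop:region} adds at most $17\tau$ to the failure probability. When it holds, $\|\widehat v\|\ge2\rho$, and
\[
\E[yg(x)]=\widehat v^\top v_{h,h'}/\|\widehat v\|\ge\|\widehat v\|-\rho\ge\rho .\qedhere
\]
\end{proof}

We now drop assumption \eqref{eq:noise}. The weak learner supplies descent directions for a smoothed hinge loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega(u):=\min\{1,(1-u)_+\}$ and $\mathcal L(u):=\int_u^\infty\omega$. Then $\mathcal L\ge0$ and $\mathcal L(0)=1/2$. Since $\omega$ is $1$-Lipschitz,
\begin{equation}\label{eq:smooth}
\mathcal L(u+\delta)\le\mathcal L(u)-\omega(u)\delta+\delta^2/2 .
\end{equation}
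Put $\kappa:=\varepsilon\rho/4$ and $t^*:=\lfloor\kappa^{-2}\rfloor+1$, and start from $H_0:=0$.

In round $t=0,\dots,t^*-1$, let $\zeta_t:=\E\,\omega(yH_t(x))$. Let $\mathcal D_t$ be the distribution obtained by drawing from $\mathcal D$ and accepting with probability $\omega(yH_t(x))$. Run the weak learner $O(\log t^*)$ times on $\mathcal D_t$. Estimate the correlation of each output with $y$ under $\mathcal D_t$ to accuracy $\rho/4$, and call the best output $g_t$. Limit the draws from $\mathcal D$ to $O(\varepsilon^{-1}\log t^*)$ times the number of samples needed, and set $g_t:=0$ if they run out. Finally, put $H_{t+1}:=H_t+\kappa g_t$.

Call $H_t$ \emph{good} if $\zeta_t\le\OPT/\eta+\varepsilon/2$. Suppose that $H_t$ is not good, and let $w$ be optimal in \eqref{eq:opt}. Under $\mathcal D_t$, the outliers of $w$ have probability at most $\OPT/\zeta_t\le\eta$. The acceptance probability is $\zeta_t>\varepsilon/2$. By Lemma~\ref{lem:weak} and Chernoff bounds, $\E_{\mathcal D_t}[yg_t]\ge\rho/2$ except with probability $1/(20t^*)$. In that case \eqref{eq:smooth} gives
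\[
\E\mathcal L(yH_{t+1})\le\E\mathcal L(yH_t)-\kappa\zeta_t\rho/2+\kappa^2/2\le\E\mathcal L(yH_t)-\kappa^2/2 .
\]
This cannot happen in all rounds, since $t^*\kappa^2/2>1/2$. So with probability at least $0.95$ some $H_t$ is good.

Since $\omega(u)=1$ for $u\le0$, we have $\err(H_t)\le\zeta_t$. Use a fresh sample to estimate every $\err(H_t)$ to accuracy $\varepsilon/4$, with overall confidence $0.95$, and return the best iterate $H$. With probability at least $0.9$,
\[
\err(H)\le\OPT/\eta+\varepsilon=2^{-k}\gamma^{-1}\OPT+\varepsilon .
\]
The resource bounds follow from Lemma~\ref{lem:weak} and the value of $t^*$.

For the last assertion take $k=\lceil(\log(1/\gamma))^{1/4}\rceil$. This choice satisfies \eqref{eq:range} when $\gamma$ is below an absolute constant. For larger $\gamma$ the hinge loss already has constant ratio.
\end{proof}

\begin{remark}
The algorithm can be run from inner products of data points alone. The Woodbury identity expresses $u^\top Ax$ in these terms, and each $\widehat v$ is a combination of samples. Theorem~\ref{thm:main} thus also holds when $\OPT$ is measured in the feature space of any efficiently computable kernel bounded by $1$. An intercept is handled by adding a constant feature, which changes $\gamma$ by a constant factor.
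\end{remark}

\begin{remark}
Features may be corrupted as well as labels. Suppose that $\mathcal D$ is within total variation distance $\delta$ of a distribution $\mathcal D_0$ that is separable with margin $\gamma$. Then $\OPT\le\delta$, so the error of $H$ under $\mathcal D_0$ is at most $(1+2^{-k}/\gamma)\delta+\varepsilon$. Error $O(\varepsilon)$ is therefore reached in polynomial time for contamination rates up to $\varepsilon\gamma\,2^{(\log(1/\gamma))^{1/4}}$.
\end{remark}

\section{Conclusions}
The ratio $1/(\gamma\,\mathrm{polylog}(1/\gamma))$ is a limit of fixed kernels and convex losses, but not of polynomial-time algorithms. Regions built from co-occurrences in the data save a factor $2^{(\log(1/\gamma))^{1/4}}$ in polynomial time. The largest $k$ allowed by \eqref{eq:range} saves $2^{\Omega((\log(1/\gamma))^{1/3})}$ in quasi-polynomial time. The result is asymptotic: the constants in our proof are far too large for practical use. We do not obtain a ratio $\gamma^{-(1-c)}$ for a fixed $c>0$, and whether this is possible in polynomial time remains open.

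\end{document}
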